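# Stochastic Model Predictive Control using Full-Dimensional Initial State Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic MPC for linear systems with i.i.d., central convex unimodal, possibly unbounded disturbances and symmetric convex tubes. The known closed-loop comparison theorem for an optimized nominal initial state confines that state to a line segment and concerns a single time instant. We admit, at every step, the convex hull of the segment and a set around the measurement. Starting from an error in this set, the probability of leaving the tube at any time in a window is at most $1/\beta$ times that of a linear reference process. Here $\beta$ is the depth of the set in the reference distribution, and $\beta=1$ for the line. The factor is optimal among guarantees that hold for all such tubes and all feasible selections. For Gaussian disturbances with nonsingular steady-state variance and risk at most $1/4$, we also show that the line scheme tolerates a starting error of $\sqrt{2/\pi}$ standard deviations without additional tightening. This constant is optimal as well.

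## 1. INTRODUCTION

Tube-based model predictive control (MPC) plans a nominal trajectory under tightened constraints and keeps the true state near it by feedback. In the robust scheme of Mayne et al. (2005), the optimizer may start this trajectory anywhere in a full-dimensional set around the measurement. In stochastic MPC (SMPC) this freedom is difficult to grant. The optimizer chooses after observing the disturbances, and thereby alters the error distribution on which the tightening was based.

Farina et al. (2013) switch between the measurement and the previous prediction. Hewing and Zeilinger (2018) prove closed-loop chance constraint satisfaction for such a switch, given unimodal disturbances and symmetric convex probabilistic reachable sets (PRS). Schlüter and Allgöwer (2022, Thm. 4) and, independently, Köhler and Zeilinger (2022, Prop. 3) extend this to the segment between the two points. By their theorem, a closed-loop error starting at zero lies in a symmetric convex set, at each fixed time, at least as probably as the initially predicted error. This is the closest earlier result. Schlüter and Allgöwer regard the line as essential to their argument and leave larger sets as future work.

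Later extensions to variance interpolation (Schlüter and Allgöwer, 2023) and input saturation (Karam et al., 2026) retain the segment. Indirect feedback (Hewing et al., 2020) covers more general disturbances, but leaves no choice of the nominal initial state. Reconditioning (Wang and Gros, 2021; Bartos et al., 2025) recomputes the required probabilities online, and Fiacchini et al. (2025) relax the constraints online. To our knowledge, no sharp closed-loop comparison is available for full-dimensional initial state sets.

Our main contribution is such a comparison, Thm. 5. It contains the theorem above and, under the same assumptions on disturbances and sets, extends it in three ways:

1. The initial state may range over a full-dimensional set at every step, and the worst-case factor by which this increases the risk is determined exactly.
2. The bound holds jointly over any time window.
3. The error at the conditioning time need not be zero.

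For Gaussian disturbances and risk at most $1/4$, Thm. 9 obtains the third extension for the line scheme without any loss, on an ellipsoid of optimal radius.

Sec. 2 introduces the problem and Sec. 3 the controller. The guarantees and their sharpness are proven in Sec. 4. Sec. 5 computes the required sets, and Sec. 6 evaluates the tightening.

*Notation:* The $i$-step prediction made at time $k$ is $x_i(k)$. We write $\mathcal F_k$ for the σ-algebra generated by $w(0),\dots,w(k-1)$ and $\mathbb P_k$ for probability given these disturbances. A set is symmetric if $C=-C$, and convex sets are taken to be Borel. Further, $\|x\|_Q^2=x^\top Qx$, and $\oplus$, $\ominus$ are the Minkowski sum and Pontryagin difference. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

## 2. PROBLEM SETUP

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k) \tag{1}$$
with given $x(0)\in\mathbb R^n$ and i.i.d. disturbances $w(k)\sim\mathcal Q^w$. For closed convex sets $\mathcal X$, $\mathcal U$, we require
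$$\mathbb P(x(k)\in\mathcal X)\ge p_x,\qquad \mathbb P(u(k)\in\mathcal U)\ge p_u, \tag{2}$$
with the conditioning made precise in Cor. 6. Throughout, $\mathcal Q^w$ is assumed to have the following property (Dharmadhikari and Jogdeo, 1976).

**Definition 1.** A distribution is *central convex unimodal* if it is a weak limit of finite mixtures of uniform distributions on symmetric compact convex bodies.

Examples are the symmetric log-concave distributions, including centered Gaussians. For the controller design, let $w$ have finite variance $\Sigma_w$ and let $A_K=A+BK$ be Schur. Theorem 5 needs neither of these two conditions.

### 2.1 Probabilistic reachable sets and depth

We compare the closed loop with a *reference process*
$$y(k+1)=A_Ky(k)+w(k),\qquad k\ge k_0, \tag{3}$$
whose initial value has any distribution and is independent of the subsequent disturbances. The choice $y(k_0)=0$ gives the usual predicted error and growing tubes. The stationary choice gives tubes of fixed size. In that case, $y$ denotes a variable with the stationary distribution, and its variance solves $\Sigma_\infty=A_K\Sigma_\infty A_K^\top+\Sigma_w$.

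A PRS must contain most of the reference distribution. The initial state set must instead lie well inside it, in the following sense.

**Definition 2.** The *depth* of $s\in\mathbb R^n$ at time $k$ is
$$\delta_k(s)=\inf\{\mathbb P(y(k)\notin C)\mid C\text{ symmetric convex},\ s\notin C\}. \tag{4}$$
The empty set is allowed, so $\delta_k(0)=1$. For a set, $\delta_k(\mathcal S)=\inf_{s\in\mathcal S}\delta_k(s)$. The index is dropped in the stationary case.

For symmetric distributions with a density, this is twice the halfspace depth of Tukey (1975), see Sec. 5. Directly from (4), for $\beta\in(0,1]$,
$$\{s\mid\delta_k(s)\ge\beta\}=\bigcap\{C\text{ symmetric convex}\mid \mathbb P(y(k)\in C)>1-\beta\}. \tag{5}$$

## 3. STOCHASTIC MPC

We keep the structure of the scheme of Schlüter and Allgöwer (2022). With nominal state $z$, nominal input $v$, and error $e(k)=x(k)-z_0(k)$, the applied input is
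$$u(k)=v_0(k)+Ke(k). \tag{6}$$
The design uses the stationary reference, a parameter $\beta\in(0,1]$, and a nonempty compact symmetric convex set $\mathcal S$ with $\delta(\mathcal S)\ge\beta$.

### 3.1 Constraint tightening

Choose symmetric convex sets with
$$\mathbb P(y\notin\mathcal R_x)\le\beta(1-p_x),\qquad \mathbb P(Ky\notin\mathcal R_u)\le\beta(1-p_u), \tag{7}$$
and put $\mathcal Z=\mathcal X\ominus\mathcal R_x$ and $\mathcal V=\mathcal U\ominus\mathcal R_u$. For $\beta=1$, this is the usual fixed-size tightening.

### 3.2 Initialization

Keeping the previous prediction would result in the error
$$\hat e(k):=x(k)-z_1(k-1)=A_Ke(k-1)+w(k-1),\qquad k\ge1. \tag{8}$$
We set $\hat e(0)=0$. The robust condition $e(k)\in\mathcal S$ can become infeasible after a large disturbance, so we use
$$e(k)\in\operatorname{conv}\big(\{\hat e(k),-\hat e(k)\}\cup\mathcal S\big). \tag{9}$$
Equivalently, $e(k)=\xi\hat e(k)+s$ with $|\xi|\le1$ and $s\in(1-|\xi|)\mathcal S$. The line constraint is the case $s=0$, $\xi\in[0,1]$, and the robust constraint is the case $\xi=0$.

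### 3.3 Stochastic MPC formulation

At time $k$ we solve
$$
\begin{aligned}
J^*(k)=\min_{z,v}\ &\sum_{i=0}^{N-1}\|v_i-Kz_i\|_\Psi^2\\
\text{s.t. }&z_{i+1}=Az_i+Bv_i,\quad z_i\in\mathcal Z,\quad v_i\in\mathcal V,\quad 0\le i<N,\\
&z_N\in\mathcal Z_F,\quad e(k)=x(k)-z_0\text{ satisfies (9)}.
\end{aligned} \tag{10}
$$
Here $\Psi\succ0$, and the closed convex terminal set satisfies $A_K\mathcal Z_F\subseteq\mathcal Z_F\subseteq\mathcal Z$ and $K\mathcal Z_F\subseteq\mathcal V$. Solutions are selected as Borel functions of the past. The particular cost is used only in Sec. 4.4.

## 4. THEORETICAL GUARANTEES

**Lemma 3.** If (10) is feasible at $k=0$, it is feasible at all times.

*Proof.* Shift the previous solution and append the input $Kz_N$. Then $e(k)=\hat e(k)$ satisfies (9), and the other constraints follow from the properties of $\mathcal Z_F$. □

### 4.1 Chance constraint satisfaction in closed loop

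We use two classical facts. First, the log-concave distributions form a weakly closed set, and each has a log-concave density on the affine hull of its support (Borell, 1974, 1975). Second, marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $s\mapsto\int g(A_Ks+w)\,\theta(dw)$ is even and log-concave whenever the bounded function $g$ is, provided that $\theta$ is symmetric and log-concave.

We also need a standard mixture representation (cf. Kanter, 1977), whose short proof we include.

**Lemma 4.** There is a probability measure $\pi$ on the symmetric log-concave distributions such that $\mathcal Q^w=\int\theta\,\pi(d\theta)$.

*Proof.* By Def. 1, $\mathcal Q^w$ is the weak limit of mixtures $\mathcal Q_j=\int\theta\,\pi_j(d\theta)$ of this type. Given $\eta>0$, tightness provides compact sets $C_l$ with $\mathcal Q_j(C_l^c)\le\eta4^{-l}$ for all $j$ and all $l\ge1$. The set $\{\theta\mid\theta(C_l^c)\le2^{-l}\ \forall l\}$ is weakly compact. By Markov's inequality, its $\pi_j$-measure is at least $1-\eta$.

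Thus a subsequence of $(\pi_j)$ has a weak limit $\pi$, concentrated on the closed set of symmetric log-concave distributions. Testing with bounded continuous functions gives the identity. □

Fix times $k_0\le T$ and a *tube*, that is, symmetric convex sets $\mathcal R_{k_0},\dots,\mathcal R_T$. Its reference risk is
$$\varepsilon:=\mathbb P\big(\exists k\in[k_0,T]:y(k)\notin\mathcal R_k\big). \tag{11}$$

**Theorem 5.** Let $\mathcal Q^w$ be central convex unimodal and $\beta\in(0,1]$. Let $e(k)$ be $\mathcal F_k$-measurable for $k_0\le k\le T$. Suppose that, with $\hat e(k)=A_Ke(k-1)+w(k-1)$ and deterministic sets $\mathcal S_k$,
$$e(k)\in\operatorname{conv}\big(\{\pm\hat e(k)\}\cup\mathcal S_k\big),\qquad\delta_k(\mathcal S_k)\ge\beta,\qquad k_0<k\le T.$$
Then, for every tube, whenever $\delta_{k_0}(e(k_0))>0$,
$$\mathbb P_{k_0}\big(\exists k\in[k_0,T]:e(k)\notin\mathcal R_k\big)\le\frac{\varepsilon}{\min\{\beta,\ \delta_{k_0}(e(k_0))\}}. \tag{12}$$

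Theorem 4 of Schlüter and Allgöwer (2022) follows by taking $\mathcal S_k=\{0\}$, $\beta=1$, $e(k_0)=y(k_0)=0$, and $\mathcal R_k=\mathbb R^n$ for $k<T$.

The earlier proofs show that no single initialization increases the remaining risk. This fails under (9), where the optimizer can move the error outward at every step. We show instead that these moves at most raise the remaining risk to one of its own quantiles, and that the resulting increases telescope. Log-concavity of tube probabilities is familiar from stochastic reachability (Vinod and Oishi, 2021). The form of (12) resembles the quantile version of Lévy's maximal inequality (Petrov, 1975), whose constant at the median is two.

*Proof.* Fix the disturbances before $k_0$. Then $e(k_0)$ is deterministic, and $e(k)$ is a Borel function of $w(k_0),\dots,w(k-1)$. Replace $\beta$ by the denominator in (12) and put $\mathcal S_{k_0}=\{e(k_0)\}$. Now $\delta_k(\mathcal S_k)\ge\beta$ for all $k\in[k_0,T]$.

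*Step 1: A backward recursion.* By Lemma 4, we may generate the remaining disturbances through i.i.d. pairs $(\theta_k,w(k))$, where $\theta_k\sim\pi$ and $w(k)$ has conditional distribution $\theta_k$. Let $y(k_0)$ be independent of these pairs. Write $\theta=(\theta_{k_0},\dots,\theta_T)$, and let $\mu_k$ be the *unconditional* distribution of $y(k)$.

For Borel $f:\mathbb R^n\to[0,1]$, define
$$(\mathcal T_kf)(s)=1-\mathbf 1_{\mathcal R_k}(s)\int\big(1-f(A_Ks+w)\big)\,\theta_k(dw).$$
Starting from $q_{T+1}=\hat f_{T+1}=0$ and $\alpha_{T+1}=0$, set
$$
\begin{aligned}
q_k&=\mathcal T_kq_{k+1}, & \alpha_k&=\inf\{t\mid\mu_k(f_k\le t)>1-\beta\}\in[0,1],\\
f_k&=\mathcal T_k\hat f_{k+1},\qquad & \hat f_k&=\max\{f_k,\alpha_k\}.
\end{aligned}
$$
These objects are jointly Borel in $\theta$ and $s$, since the infimum can be taken over rational $t$. They depend only on $\theta_k,\dots,\theta_T$ and are therefore independent of $y(k)$.

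Products and minima of even log-concave functions are even and log-concave. By backward induction, $1-f_k$ and $1-\hat f_k$ are thus even and log-concave. In particular, all sublevel sets of $f_k$ are symmetric and convex.

For $t>\alpha_k$, the set $\{f_k\le t\}$ has $\mu_k$-measure greater than $1-\beta$, so it contains $\mathcal S_k$ by (5). For $t<\alpha_k$, its measure is at most $1-\beta$. Letting $t\to\alpha_k$ from either side gives
$$f_k\le\alpha_k\ \text{ on }\mathcal S_k,\qquad \mu_k(f_k<\alpha_k)\le1-\beta. \tag{13}$$

*Step 2: The closed-loop risk is at most $\mathbb E[\alpha_{k_0}]$.* For $k>k_0$, the sublevel set of $f_k$ at height $\hat f_k(\hat e(k))$ contains $\pm\hat e(k)$ and $\mathcal S_k$. By convexity it contains $e(k)$, so
$$f_k(e(k))\le\hat f_k(\hat e(k)). \tag{14}$$
Let $E_k$ be the event that $e(j)\notin\mathcal R_j$ for some $j\in[k,T]$. We claim that
$$\mathbb P(E_k\mid\theta,\mathcal F_k)\le f_k(e(k)).$$
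This is an equality if $k=T$ or $e(k)\notin\mathcal R_k$. Otherwise, the claim at $k+1$ and (14) bound the left-hand side by
$$\int\hat f_{k+1}(A_Ke(k)+w)\,\theta_k(dw)=f_k(e(k)).$$
This proves the claim by induction. For the reference process, the same induction holds with equality and with $q_k$ in place of $f_k$. Using (13) at $k_0$, we obtain
$$\mathbb P(E_{k_0})\le\mathbb E[\alpha_{k_0}],\qquad \mathbb E[q_{k_0}(y(k_0))]=\varepsilon. \tag{15}$$

*Step 3: Telescoping.* Monotonicity of $\mathcal T_k$ gives $\hat f_k\ge f_k\ge q_k$. Let $D_k=\mathbb E[(\hat f_k-q_k)(y(k))]$, so that $D_{T+1}=0$. Dropping the indicator in $\mathcal T_k$ yields
$$(f_k-q_k)(s)\le\int(\hat f_{k+1}-q_{k+1})(A_Ks+w)\,\theta_k(dw).$$
Given $\theta$ and $y(k)$, the disturbance $w(k)$ has distribution $\theta_k$. Hence
$$\mathbb E[(f_k-q_k)(y(k))]\le D_{k+1}. \tag{16}$$

Next, $\hat f_{k+1}\ge\alpha_{k+1}$ implies $f_k\ge\alpha_{k+1}$ everywhere. Thus $\alpha_k\ge\alpha_{k+1}$ and
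$$\hat f_k-f_k\le(\alpha_k-\alpha_{k+1})\,\mathbf 1_{\{f_k<\alpha_k\}}.$$
Since $y(k)\sim\mu_k$ is independent of $(f_k,\alpha_k,\alpha_{k+1})$, (13) gives
$$\mathbb E[(\hat f_k-f_k)(y(k))]\le(1-\beta)\,\mathbb E[\alpha_k-\alpha_{k+1}]. \tag{17}$$

Adding (16) and (17) and summing over $k$ shows that $D_{k_0}\le(1-\beta)\mathbb E[\alpha_{k_0}]$. On the other hand, $\hat f_{k_0}\ge\alpha_{k_0}$ and (15) give $D_{k_0}\ge\mathbb E[\alpha_{k_0}]-\varepsilon$. Therefore $\beta\,\mathbb E[\alpha_{k_0}]\le\varepsilon$, and (15) completes the proof. □

**Corollary 6.** Let $\mathcal Q^w$ be central convex unimodal, and let (10) with tightening (7) be initially feasible. Then the closed loop satisfies (2) for all $k\ge k_0$ under $\mathbb P_{k_0}$ whenever $e(k_0)\in\mathcal S$, which includes $k_0=0$. On the same event, for every $T\ge k_0$,
$$
\begin{aligned}
&\mathbb P_{k_0}\big(\exists k\in[k_0,T]:x(k)\notin\mathcal X\text{ or }u(k)\notin\mathcal U\big)\\
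&\qquad\le\tfrac1\beta\,\mathbb P\big(\exists k\in[k_0,T]:y(k)\notin\mathcal R_x\text{ or }Ky(k)\notin\mathcal R_u\big).
\end{aligned} \tag{18}
$$
For any other $e(k_0)$ of positive depth, these violation bounds hold after multiplication by $\max\{1,\beta/\delta(e(k_0))\}$.

*Proof.* By Lemma 3 and (6), $x(k)\notin\mathcal X$ implies $e(k)\notin\mathcal R_x$, and $u(k)\notin\mathcal U$ implies $Ke(k)\notin\mathcal R_u$. For (2), apply Thm. 5 with $\mathcal R_x$ or $\{s\mid Ks\in\mathcal R_u\}$ at one time and $\mathbb R^n$ at all others. For (18), use the intersection of these two sets at all times. □

### 4.2 Sharpness

Theorem 5 holds however the optimizer selects among feasible solutions. Among guarantees of this kind it is optimal, although a particular cost may lead to a smaller risk.

**Proposition 7.** Let the reference be stationary.

(a) For every system, disturbance distribution, and nonempty set $\mathcal S$, no constant $L<1/\delta(\mathcal S)$ bounds the left-hand side of (12) by $L\varepsilon$ for all tubes and all selections (9) with $e(k_0)=0$. Hence $\{\delta\ge\beta\}$ is the largest set for which the factor $1/\beta$ is valid.

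(b) For all $\beta,p_x\in(0,1)$, there are scalar Gaussian instances of (7) and (10), with a linear cost in place of the quadratic one, in which $\mathbb P(x(T)\notin\mathcal X)$ is arbitrarily close to $1-p_x$ for some $T$.

*Proof.* (a) We may assume $L>0$. By (4), there are $s\in\mathcal S$ and a symmetric convex $C\not\ni s$ with $\mathbb P(y\notin C)<1/L$. Take $T=k_0+1$, $\mathcal R_{k_0}=\mathbb R^n$, $\mathcal R_T=C$, and $e(T)=s$. The closed-loop risk is then $1>L\varepsilon$.

(b) Define $r>c>0$ by $2\Phi(-c)=\beta$ and $2\Phi(-r)=\beta(1-p_x)$. Let $A=a\in(0,1)$, $B=1$, $K=0$, and $w\sim\mathcal N(0,1-a^2)$, so that $y$ is standard normal. Choose $N=1$, $x(0)=0$, $\mathcal U=\mathbb R$, and
$$\mathcal S=[-c,c],\quad\mathcal R_x=[-r,r],\quad\mathcal X=(-\infty,r],\quad\mathcal Z=\mathcal Z_F=(-\infty,0].$$
Maximizing the predicted mean $z_1+ae$ gives $z_1=0$ and $e(k)=\max\{|x(k)|,c\}$. The closed loop is $x(k+1)=a\max\{|x(k)|,c\}+w(k)$, and therefore
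$$x(T)\ge a^jc+W_j,\qquad W_j:=\sum_{i=1}^ja^{i-1}w(T-i),\qquad 1\le j\le T.$$
Let $\tau$ be the first such $j$ with $a^jc+W_j>r$, and $\tau=\infty$ if there is none. Then $\mathbb P(x(T)>r)\ge\mathbb P(\tau\le T)$.

The stationary reference satisfies $y(T)=W_j+a^jy(T-j)$, where $y(T-j)$ is independent of $w(T-j),\dots,w(T-1)$. Fix $\eta\in(0,c)$. If $\tau=j$, then $a^{j-1}c+W_{j-1}\le r$, with $W_0=0$. If also $w(T-j)\le\eta$, then
$$r-W_j\ge a^{j-1}(c-\eta)\ge a^j(c-\eta),$$
so $y(T)>r$ requires $y(T-j)>c-\eta$. If $\tau=\infty$, then $W_T\le r$. Consequently,
$$\Phi(-r)\le\Phi(\eta-c)\,\mathbb P(\tau\le T)+T\,\Phi\Big(\frac{-\eta}{\sqrt{1-a^2}}\Big)+\mathbb P\big(W_T\le r<y(T)\big).$$
Take $T=\lceil(1-a)^{-2}\rceil$ and let $a\to1$. The second term vanishes by the Gaussian tail bound. The third vanishes because $y(T)$ is standard normal and $y(T)-W_T=a^Ty(0)\to0$ in probability. Letting $\eta\to0$ gives
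$$\liminf_{a\to1}\mathbb P(x(T)>r)\ge\Phi(-r)/\Phi(-c)=1-p_x.$$
Corollary 6 supplies the matching upper bound. □

### 4.3 Nonzero starting errors without additional tightening

For Gaussian disturbances and moderate risk, an ellipsoid used only at the starting time can be admitted without any loss. Let $m=\mathbb E|G|=\sqrt{2/\pi}$.

**Lemma 8.** For $\zeta\ge0.66$ and $\kappa\ge0$, we have $\mathbb E\,\Phi\big(\zeta-\kappa(|G|-m)\big)\le\Phi(\zeta)$.

*Proof.* Put $Y=|G|-m$. Equality holds at $\kappa=0$, and the derivative in $\kappa$ is $-\mathbb E[Y\varphi(\zeta-\kappa Y)]$. It suffices to show that this expectation is nonnegative.

Let $\rho=\sqrt{1+\kappa^2}$. Completing the square shows that the expectation is a positive multiple of the mean of $\mathcal N((\zeta\kappa-m)/\rho^2,\rho^{-2})$ truncated to $[-m,\infty)$. This mean equals $M/\rho^2$, where
$$M=\zeta\kappa-m+\rho\,\psi\Big(\frac{\zeta\kappa+m\kappa^2}{\rho}\Big),\qquad\psi=\varphi/\Phi.$$
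If $\zeta\kappa\ge m$, then $M\ge0$. Otherwise $\kappa<m/\zeta$. Since
$$\zeta^2\ge0.4356>m^6/(1-m^4)\approx0.4338,$$
this implies $\rho\le m^{-2}$. The function $\psi$ is convex (Sampford, 1953), so it lies above its tangent $m-m^2t$ at zero. Therefore
$$M\ge(1-m^2)\zeta\kappa+m\kappa^2\Big(\frac1{1+\rho}-m^2\Big)\ge\kappa\Big((1-m^2)\zeta-\frac{m^6}{\zeta(1+m^2)}\Big)\ge0.\quad□$$

We combine this with the inequality of Ehrhard (1983). For standard Gaussian measure $\gamma$, convex sets $C,C'$ of positive measure, and $t\in(0,1)$, it states that
$$\Phi^{-1}\big(\gamma(tC\oplus(1-t)C')\big)\ge t\,\Phi^{-1}(\gamma(C))+(1-t)\,\Phi^{-1}(\gamma(C')).$$
Reducing a Gaussian comparison to low dimension in this way is an established technique (Szarek and Werner, 1999; Fogarty, 2026). A related scalar comparison appears in Kaplan and Liu (2025).

**Theorem 9.** In Thm. 5, let $w$ be centered Gaussian, let the reference be stationary with $\Sigma_\infty\succ0$, and let $\mathcal S_k=\{0\}$ for $k>k_0$. If $\varepsilon\le1/4$ and $\|e(k_0)\|_{\Sigma_\infty^{-1}}\le\sqrt{2/\pi}$, then
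$$\mathbb P_{k_0}\big(\exists k\in[k_0,T]:e(k)\notin\mathcal R_k\big)\le\varepsilon. \tag{19}$$
For every larger radius, this fails for some system and tube with $n=2$.

*Proof.* Change coordinates so that $\Sigma_\infty=I$, fix the past, and write $e=e(k_0)$. Let $g(s)$ be the probability that (3), started at $s$, stays in the tube. Then $g$ is even and $\mathbb E[g(y)]=1-\varepsilon$.

Apply Thm. 5 with a reference started at the point $e$. For that reference $e$ has depth one, so the left-hand side of (19) is at most $1-g(e)$. It remains to prove $g(e)\ge1-\varepsilon$.

The value $g(s)$ is the Gaussian measure of the section at $s$ of a convex set. By Ehrhard's inequality,
$$\mathcal H=\{(s,t)\mid\Phi(t)\le g(s)\}$$
is convex. For $G$ independent of $y$, we have $\mathbb P((y,G)\in\mathcal H)=\mathbb E[g(y)]=1-\varepsilon$.

Suppose that $g(e)<1-\varepsilon$. Since $\Phi(0.66)<3/4$, there is $\zeta\ge0.66$ with $g(e)<\Phi(\zeta)<1-\varepsilon$. Separating $(e,\zeta)$ from $\mathcal H$ and using that $g$ is even, we find $(h,\lambda)\ne0$ with
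$$|h^\top s|+\lambda t\le h^\top e+\lambda\zeta\le m\|h\|+\lambda\zeta\qquad\text{for all }(s,t)\in\mathcal H.$$
Here $\lambda\ge0$, because $\mathcal H$ is closed under decreasing $t$. If $\lambda=0$, then $1-\varepsilon\le\mathbb P(|G|\le m)<3/4$, a contradiction. If $\lambda>0$, then Lemma 8 with $\kappa=\|h\|/\lambda$ gives
$$1-\varepsilon\le\mathbb E\,\Phi\big(\zeta-\kappa(|G|-m)\big)\le\Phi(\zeta),$$
again a contradiction. This proves (19).

For optimality, let $A_K=\operatorname{diag}(a,0)$ and $\Sigma_w=\operatorname{diag}(1-a^2,1)$, so that $\Sigma_\infty=I$. Take $e(k_0)=(c,0)$ with $c>m$, and $T=k_0+1$ with $e(T)=\hat e(T)$. Let $\mathcal R_{k_0}=\mathbb R^2$ and $\mathcal R_T=\{s\mid\eta|s_1|+|s_2|\le2\}$. With $F(t)=\mathbb P(|G|\le t)$, as $\eta\downarrow0$,
$$1-\varepsilon=\mathbb E\,F(2-\eta|G|)=F(2)-\eta mF'(2)+o(\eta),$$
whereas
$$\lim_{a\to1}\mathbb P(e(T)\in\mathcal R_T)=F(2-\eta c)=F(2)-\eta cF'(2)+o(\eta).$$
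For small $\eta$ and $a$ close to one, we thus have $\varepsilon<1/4$ while (19) fails. □

Consider the Gaussian line scheme with $\Sigma_\infty\succ0$ and $p_x,p_u\ge3/4$. By Thm. 9, it may optimize $e(0)$ over this ellipsoid with its tightening unchanged. Its initially feasible region then grows by Minkowski addition of the ellipsoid. Moreover, (2) holds conditioned on every time at which the error lies in the ellipsoid. Schlüter and Allgöwer (2023) asked about conditioning on nonzero errors for their variable tubes, and Thm. 9 gives such a guarantee for tubes of fixed size.

### 4.4 Stability and cost decrease

The usual performance bound (Kouvaritakis and Cannon, 2016) is preserved by (9), with the standard argument.

**Theorem 10.** Let $K$ be the stabilizing LQR gain for weights $Q\succeq0$, $R\succ0$, with Riccati solution $P$, and let $\Psi=R+B^\top PB$. If (10) is initially feasible, then
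$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\|x(k)\|_Q^2+\|u(k)\|_R^2\big]\le\operatorname{tr}(P\Sigma_w).$$

*Proof.* Let $d(k)=u(k)-Kx(k)=v_0(k)-Kz_0(k)$. The candidate from Lemma 3 gives $J^*(k+1)\le J^*(k)-\|d(k)\|_\Psi^2$, and hence $\sum_k\|d(k)\|_\Psi^2\le J^*(0)$. Since $w$ has zero mean, the Riccati equation gives
$$\|x(k)\|_Q^2+\|u(k)\|_R^2+\mathbb E\big[\|x(k+1)\|_P^2\mid\mathcal F_k\big]=\|x(k)\|_P^2+\|d(k)\|_\Psi^2+\operatorname{tr}(P\Sigma_w).$$
Take expectations, sum over $k$, and divide by $T$. □

## 5. IMPLEMENTATION

Suppose that $y$ has a density. If a nonempty symmetric convex set misses $s$, then by separation it lies in a slab $\{x\mid|h^\top x|\le|h^\top s|\}$ with $h\ne0$. Conversely, the corresponding open slab is admissible in (4). Hence
$$\delta(s)=\inf_{h\ne0}\mathbb P\big(|h^\top y|\ge|h^\top s|\big). \tag{20}$$
Thin slabs have uniformly small probability, so $\{\delta\ge\beta\}$ has nonempty interior for every $\beta<1$.

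For Gaussian disturbances, (20) becomes $\delta(s)=2\Phi(-\|s\|_{\Sigma_\infty^{-1}})$. In every dimension, the largest admissible set is therefore
$$\mathcal S=\{s\mid\|s\|_{\Sigma_\infty^{-1}}\le c\},\qquad\beta=2\Phi(-c). \tag{21}$$
For symmetric log-concave disturbances, the same ellipsoid has depth at least $1-\sqrt2\,c$. This follows from (20), since an even log-concave density of unit variance is bounded by $1/\sqrt2$ (Hensley, 1980).

With this ellipsoid and $c>0$, constraint (9) reads
$$\|x(k)-z_0-\xi\hat e(k)\|_{\Sigma_\infty^{-1}}+c|\xi|\le c.$$
For polyhedral $\mathcal Z$, $\mathcal V$, $\mathcal Z_F$, problem (10) thus gains a single second-order cone constraint. With a polytope inscribed in $\mathcal S$, it remains a quadratic program.

## 6. NUMERICAL EXAMPLE

Consider Gaussian disturbances and the constraint $|h^\top x|\le b$, scaled so that $h^\top\Sigma_\infty h=1$. Using a slab as PRS, (7) tightens $b$ by $r_\beta=\Phi^{-1}(1-\beta(1-p_x)/2)$.

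The earlier theorem also gives a guarantee for (9), by treating the new freedom as a bounded disturbance. Since $A_K\mathcal S\subseteq\mathcal S$ for (21), the error splits into a part obeying the line recursion (with $|\xi|\le1$) and a part confined to $\mathcal S$. This requires the tightening $r_1+c$, which cancels the displacement $c$ that $\mathcal S$ offers.

Theorem 5 requires much less at small risk. Since $\Phi(-t)e^{t^2/2}$ is decreasing,
$$r_\beta^2\le r_1^2+2\ln(1/\beta).$$
For any fixed $c$, the additional tightening $r_\beta-r_1$ thus tends to zero as $p_x\to1$. Table 1 evaluates the formula for $r_\beta$.

*Table 1. Tightening in steady-state standard deviations. Parentheses show $r_1+c$.*

| $1-p_x$ | line, $r_1$ | $r_\beta$ for $c=1$ | $r_\beta$ for $c=2$ |
|---|---|---|---|
| $5\cdot10^{-2}$ | 1.96 | 2.41 (2.96) | 3.05 (3.96) |
| $10^{-3}$ | 3.29 | 3.60 (4.29) | 4.08 (5.29) |
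| $10^{-6}$ | 4.89 | 5.11 (5.89) | 5.47 (6.89) |

At risk $10^{-3}$, an extra tightening of $0.31$ lets the optimizer place the nominal state one standard deviation from the measurement, in any direction and at every step. Whether this lowers the closed-loop cost depends on the problem, since the terminal set is tightened too.

The joint bound is useful even for $\beta=1$. Let the reference be a stationary Ornstein–Uhlenbeck process sampled $T$ times on a fixed interval, and let the tube be a fixed symmetric interval. Summing the earlier single-time bounds gives a value that grows linearly in $T$. The right-hand side of (18) never exceeds the exit probability of the continuous process, whatever the sampling rate.

## 7. CONCLUSION

For linear systems with i.i.d. central convex unimodal disturbances and symmetric convex tubes, the nominal initial state can be optimized over a full-dimensional set at every step. The worst-case factor on the risk, for a single instant or a whole time window, is the reciprocal depth of that set. For Gaussian disturbances and risk at most $1/4$, the line scheme admits a starting ellipsoid of radius $\sqrt{2/\pi}$ without loss. Smaller factors may hold for a particular system, tube, and cost, and identifying them remains open.

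## REFERENCES

Bartos, M., Didier, A., Sieber, J., Köhler, J., and Zeilinger, M.N. (2025). Stochastic MPC with online-optimized policies and closed-loop guarantees. arXiv:2502.06469.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*, 12, 239–252.

Borell, C. (1975). Convex set functions in d-space. *Period. Math. Hungar.*, 6, 111–136.

Dharmadhikari, S.W. and Jogdeo, K. (1976). Multivariate unimodality. *Ann. Statist.*, 4, 607–613.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 281–301.

Farina, M., Giulioni, L., Magni, L., and Scattolini, R. (2013). A probabilistic approach to model predictive control. *Proc. IEEE CDC*, 7734–7739.

Fiacchini, M., Mammarella, M., and Dabbene, F. (2025). Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires. arXiv:2504.17718.

Fogarty, C.B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

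Hensley, D. (1980). Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.*, 79, 619–625.

Hewing, L., Wabersich, K.P., and Zeilinger, M.N. (2020). Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 109095.

Hewing, L. and Zeilinger, M.N. (2018). Stochastic model predictive control for linear systems using probabilistic reachable sets. *Proc. IEEE CDC*, 5182–5188.

Kanter, M. (1977). Unimodality and dominance for symmetric random vectors. *Trans. Amer. Math. Soc.*, 229, 65–85.

Kaplan, D.M. and Liu, X. (2025). Confidence intervals for intentionally biased estimators. arXiv:2502.00450.

Karam, C., Tacchi-Bénard, M., and Fiacchini, M. (2026). A stochastic tube-based MPC framework with hard input constraints. arXiv:2602.19867.

Köhler, J. and Zeilinger, M.N. (2022). Recursively feasible stochastic predictive control using an interpolating initial state constraint. *IEEE Control Syst. Lett.*, 6, 2743–2748. arXiv:2203.01073.

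Kouvaritakis, B. and Cannon, M. (2016). *Model Predictive Control: Classical, Robust and Stochastic*. Springer.

Mayne, D.Q., Seron, M.M., and Raković, S.V. (2005). Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41, 219–224.

Petrov, V.V. (1975). A generalization of an inequality of Lévy. *Theory Probab. Appl.*, 20.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24, 130–132.

Schlüter, H. and Allgöwer, F. (2022). Stochastic model predictive control using initial state optimization. *Proc. MTNS*, 454–459. arXiv:2203.01844.

Schlüter, H. and Allgöwer, F. (2023). Stochastic model predictive control using initial state and variance interpolation. arXiv:2304.07122.

Szarek, S.J. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.*, 68, 193–211.

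Tukey, J.W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress of Mathematicians*, vol. 2, 523–531.

Vinod, A.P. and Oishi, M.M.K. (2021). Stochastic reachability of a target tube: Theory and computation. *Automatica*, 125. arXiv:1810.05217.

Wang, K. and Gros, S. (2021). Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints. *Proc. IEEE CDC*, 2312–2317.
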